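# Tail-Risk Certificates under Selective Labels: Sharp for Arbitrary Outcomes and Minimax Optimal

Claude

*Autonomous unpublished manuscript*

## Abstract

When past decisions control which labels are recorded, the conditional value-at-risk (CVaR) of a predictor's loss is only partially identified. Mansouri (2026) found its sharp interval for binary outcomes and bounded losses, and gave a uniform finite-sample certificate. We strengthen both results. For arbitrary outcomes and integrable losses, we characterize the sharp interval, the sharp difference between two predictors, and the joint identified set of any finite collection. For bounded losses and finite predictor classes, we determine the minimax certificate radius up to universal constants, over an explicit range of auxiliary-model errors. With tail mass $\beta$, overlap $\pi_0$ and sensitivity $\Gamma$, the effective sample size is $n\pi_0\beta/\Gamma$. The earlier guarantee corresponds to $n(\pi_0\beta/\Gamma)^2$. An outcome-model error $r_p$ costs $\Gamma(\Gamma-1)r_p^2/\beta$ with two labels and $(\Gamma-1)r_p/\sqrt\beta$ with three or more. The estimators need no density or margin condition.

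## 1 Introduction

A claim about a predictor's worst errors concerns the whole target population, including the cases whose outcomes were never recorded. Mansouri [1] studies such claims when outcome odds in hidden and observed cases differ by a factor of at most $\Gamma$. For a binary outcome, Theorem 1 of [1] gives the exact range of CVaR. Theorem 2 of [1] encloses that range, uniformly over predictors, using a finite sample.

The identification argument uses one hidden-outcome law that is extremal at every loss threshold. With three labels, such a law need not exist. Take $\Gamma=2$ and losses $0,\frac12,1$ with observed probabilities $.8,.1,.1$. At threshold $0$, the only worst case doubles the relative weight of both positive losses. At threshold $\frac12$, the only worst case doubles that of the largest loss alone. Multiclass outcomes, continuous outcomes and comparisons under a common law are left open in [1, Appendices A.5 and E.2].

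The statistical guarantee also leaves a gap. Its sampling term is at least of order $\Gamma/(\pi_0\beta\sqrt n)$, while the lower bound in [1, Appendix B.6] scales as $(n\pi_0\beta)^{-1/2}$ and treats only $\Gamma=1$. For $\Gamma=3$, $\pi_0=.1$ and $\beta=.05$, the guarantee inflates the required sample size by $360{,}000$, constants aside. We show that the correct factor is $600$.

**Contributions.**

1. **Sharp identification for arbitrary outcomes.** We characterize the compatible risks, risk differences and risk vectors for integrable losses (Section 3).
2. **Smaller uniform certificates.** For sufficiently accurate auxiliary fits and finite classes, we reduce the sampling term by a factor of order $\sqrt{\Gamma/(\pi_0\beta)}$. The certificate covers every outcome space and extends to VC classes (Section 4).
3. **Matching lower bounds.** Every term of the radius is necessary. Outcome-model error is second order for two labels and first order for three or more (Section 5).

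**Positioning.** Our restriction is Rosenbaum's sensitivity model [2]. Its extreme conditional means are known to be expectiles [3, 4, 5], and Theorem 1 combines this fact with the CVaR representation [6] and a minimax argument. Sharp differences of mean Brier risks under a binary odds restriction appear in [7]. Orthogonal estimators of bounds on a mean, with asymptotic guarantees, are developed in [5] and, for other sensitivity models, in [8, 9].

With complete labels, the CVaR rate $(n\beta)^{-1/2}$ is known; see, for example, [10]. We measure optimality in the structure-agnostic framework of [11]. Jin and Syrgkanis [12] show in that framework that product and squared nuisance errors are unavoidable for broad classes of smooth functionals. What we add is the joint dependence on $\beta,\pi_0,\Gamma$, and the rate in the nonsmooth case of three or more labels.

## 2 Tail Risk with General Outcomes

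### 2.1 Population and observations

Let $X$ and $Y$ take values in standard Borel spaces $\mathcal X$ and $\mathcal Y$. Each of $n$ independent, identically distributed records contains $X$, an indicator $S$, and $Y$ if $S=1$. The observed law determines $P_X$, the propensity $\pi(x)=P(S=1\mid X=x)>0$, and the law $p_x$ of $Y$ given $X=x,S=1$. Write $\mathbb E_x$ for expectation under $p_x$, and let $\mu(dx,dy)=P_X(dx)p_x(dy)$.

A predictor $f\in\mathcal F$ has measurable loss $L_f(x,y)=\ell(f(x),y)$. For a tail mass $\beta\in(0,1)$, its CVaR under a full-data law $P$ is [6]

$$
\rho_P(f)=\min_{\eta\in\mathbb R}\mathbb E_PV_{f,\eta},\qquad V_{f,\eta}=\eta+\beta^{-1}(L_f-\eta)_+ .
$$

The minimizers are the $(1-\beta)$-quantiles of $L_f$.

### 2.2 Sensitivity model

Fix $1\le\Gamma<\infty$ and put $\gamma=\Gamma-1$. A full-data law is *compatible* if it induces the observed law and its hidden outcomes have conditional law $h(x,y)p_x(dy)$, where, almost surely,

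$$
\mathbb E_xh=1,\qquad c(x)\le h(x,y)\le\Gamma c(x)\quad\text{for some measurable }c. \tag{1}
$$

Thus the odds of observation at two outcomes with the same covariates differ by a factor of at most $\Gamma$. For binary $Y$, the ratio $h(x,1)/h(x,0)$ is the hidden-to-observed odds ratio, so (1) is exactly the model of [1].

## 3 Sharp Population CVaR Sets

Assign $\lambda=\Gamma$ to the upper endpoint $\sigma=U$ and $\lambda=1/\Gamma$ to the lower endpoint $\sigma=L$. Let $\psi_\lambda(u)=u+(\lambda-1)u_+$. For $Z\in L^1(\mu)$, the conditional expectile $\theta^\sigma[Z](x)$ is the unique root $\theta$ of $\mathbb E_x\psi_\lambda(Z-\theta)=0$. Define

$$
\mathcal M^\sigma(Z)=\mathbb E\big[\pi(X)\,\mathbb E_XZ+(1-\pi(X))\,\theta^\sigma[Z](X)\big].
$$

This quantity depends only on the observed law.

**Theorem 1 (Sharp risks, differences and joint sets).** *Suppose the losses belong to $L^1(\mu)$.*

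*(a) The compatible values of $\rho_P(f)$ form exactly the interval $[\rho^L(f),\rho^U(f)]$, where*

$$
\rho^\sigma(f)=\min_{\eta\in\mathbb R}\mathcal M^\sigma(V_{f,\eta}).
$$

*(b) The compatible values of $\rho_P(f)-\rho_P(f')$ form exactly the interval $[-\Delta(f',f),\Delta(f,f')]$, where*

$$
\Delta(f,f')=\max_{\xi\in\mathbb R}\min_{\eta\in\mathbb R}\mathcal M^U(V_{f,\eta}-V_{f',\xi}).
$$

*(c) A vector $r\in\mathbb R^k$ equals $(\rho_P(f_1),\dots,\rho_P(f_k))$ for some compatible $P$ if and only if there is $\eta\in\mathbb R^k$ such that*

$$
\mathcal M^U\Big(\sum_{j=1}^k\big\{a_j(V_{f_j,\xi_j}-r_j)-b_j(V_{f_j,\eta_j}-r_j)\big\}\Big)\ge0
$$

*for all $\xi\in\mathbb R^k$ and $a,b\in[0,\infty)^k$.*

For binary outcomes and bounded losses, part (a) is Theorem 1 of [1]. Part (b) replaces the sufficient test of separated intervals by an exact one: $f$ has lower CVaR than $f'$ under every compatible law if and only if $\Delta(f,f')<0$.

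The joint set can be nonconvex. Take constant $X$, binary $Y$, $\Gamma=2$, and $\pi=p_x(1)=\beta=\frac12$. Under zero-one loss, the two constant classifiers have risks $\min\{2t,1\}$ and $\min\{2-2t,1\}$, where the prevalence $t$ ranges over $[\frac5{12},\frac7{12}]$. Each marginal interval is $[\frac56,1]$, but only two edges of the resulting square are attainable.

## 4 Estimating and Using the Certificates

From now on, losses lie in $[0,1]$ and $\pi\ge\pi_0>0$. As in [1], the class $\{L_f\}$ is pointwise separable. The letter $C$ denotes universal constants.

### 4.1 Endpoint estimation

Divide the sample into $K$ folds, the smallest of size $n_{\min}$. For each fold, take a fitted kernel $\hat p_x$ and a fitted propensity $\hat\pi\in[\pi_0/2,1]$ that are independent of that fold. Externally supplied fits correspond to $K=1$.

Put $Z=(L_f-\eta)_+$, and let $\hat\theta$ be $\theta^\sigma[Z]$ computed under $\hat p$. The score is

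$$
\phi^\sigma_{f,\eta}=SZ+(1-S)\hat\theta+W\,\Xi,\qquad W=S\,\frac{1-\hat\pi}{\hat\pi},
$$

where the correction $\Xi$ depends on the outcome space.

*Binary outcomes.* Let $I$ indicate that $Y$ is the label with the larger loss, taking label $1$ at ties. Let $t$ and $\hat t$ be the probabilities of that label under $p_x$ and $\hat p_x$. We keep the correction of [1]:

$$
\Xi=q'(\hat t)\,\kappa\,(I-\hat t),\qquad q(t)=\frac{\lambda t}{1+(\lambda-1)t},\qquad \kappa=|Z(x,1)-Z(x,0)|. \tag{2}
$$

*General outcomes.* We use

$$
\Xi=\psi_\lambda(Z-\hat\theta). \tag{3}
$$

The orthogonal score of [5] divides this residual by the slope of the expectile equation. That slope jumps at atoms of the loss, and we omit the division.

In both cases, $\hat\rho^\sigma(f)$ is

$$
\min_{\eta\in[0,1]}\Big\{\eta+\frac1{n\beta}\sum_{i=1}^n\phi^\sigma_{f,\eta}(O_i)\Big\}
$$

clipped to $[0,1]$. Each record $O_i$ uses the fits assigned to its fold.

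### 4.2 Uniform certificates and decisions

Let $e(x)$ be the total variation distance between $p_x$ and $\hat p_x$. For binary outcomes this is the absolute regression error. Suppose that, with probability at least $1-\delta_\nu$, every fold satisfies

$$
\|e\|_{L^2(P_X)}\le r_p,\qquad\|\hat\pi-\pi\|_{L^2(P_X)}\le r_\pi. \tag{4}
$$

Define

$$
\zeta=1+\frac{\Gamma r_p+r_\pi/\pi_0}{\sqrt\beta},\qquad
b_p=\begin{cases}\Gamma\gamma\,r_p^2/\beta,&|\mathcal Y|=2,\\ \gamma\,r_p/\sqrt\beta,&|\mathcal Y|\ge3.\end{cases}
$$

**Theorem 2 (Uniform certification).** *Fix $\delta\in(0,1)$. If $|\mathcal F|\le M$, let $D=\log(\mathrm eKM/\delta)$. Alternatively, if $\{L_f\}$ has VC-subgraph dimension at most $d\ge1$, let $D=d\log(\mathrm e\Gamma/\beta)+\log(\mathrm eK/\delta)$. With probability at least $1-\delta-\delta_\nu$,*

$$
\sup_{f\in\mathcal F}\max_{\sigma}|\hat\rho^\sigma(f)-\rho^\sigma(f)|\le r_n:=
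C\zeta\sqrt{\frac{\Gamma D}{n_{\min}\pi_0\beta}}+b_p+\frac{2\Gamma r_pr_\pi}{\pi_0\beta}.
$$

Here $\zeta\le3$ once $r_p\le\sqrt\beta/\Gamma$ and $r_\pi\le\pi_0\sqrt\beta$. For binary outcomes, the two bias terms are those of [1], and the gain is in the sampling term. For correction (3), the proof also allows $e(x)$ to be the Wasserstein-1 distance between the true and fitted conditional laws of $L_f$, with (4) required for each $f$. This weaker condition suits continuous outcomes.

Two facts drive the proof. First, the second moment of the score is controlled by the excess loss it estimates, which is at most $\beta$ at an optimal threshold. Second, the outcome-model error of correction (3) is no worse than moving the threshold by $\gamma e(x)$ (Lemma B.1). Minimization over thresholds absorbs a common shift at unit cost, whereas an additive error would be multiplied by $1/\beta$.

On the event of Theorem 2, the interval $[\hat\rho^L(f)-r_n,\hat\rho^U(f)+r_n]$ contains every compatible risk of every $f$. Its width exceeds the sharp width by at most $4r_n$. A minimizer of $\hat\rho^U$ has upper risk within $2r_n$ of the best in $\mathcal F$.

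## 5 Minimax Optimality

Fix $\mathcal Y$ with $|\mathcal Y|\ge2$. A *design* consists of a covariate space, a loss in $[0,1]$, at most $M$ predictors, and deterministic fits $\hat p,\hat\pi$. Its *model* contains all observed laws satisfying $\pi\ge\pi_0$ and (4).

Let $r_n^\star$ be the infimum of the radii $r$ with the following property. For every design, some estimator is within $r$ of all endpoints with probability at least $1-\delta$, under every law in the model.

**Theorem 3 (Minimax radius).** *Let $\pi_0\le\frac12$, $\delta\le\frac14$ and $D=\log(\mathrm eM/\delta)$. Suppose*

$$
\sqrt{\frac{\beta D}{\Gamma n\pi_0}}\le r_p\le\frac{\sqrt\beta}{\Gamma},\qquad 0\le r_\pi\le\pi_0\sqrt\beta. \tag{5}
$$

*Then, up to universal constant factors,*

$$
r_n^\star\asymp\min\left\{1,\ \sqrt{\frac{\Gamma D}{n\pi_0\beta}}+b_p+\frac{\Gamma r_pr_\pi}{\pi_0\beta}\right\}.
$$

The lower bound applies to every outer certificate. If an interval contains the sharp interval and is wider by at most $r$, its limits estimate both endpoints within $r$.

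With the other parameters fixed, (5) eventually holds whenever $r_p,r_\pi\to0$ and $\sqrt n\,r_p\to\infty$. For example, take $\Gamma>1$ and $r_p=r_\pi=n^{-1/4}$. The optimal radius then has order $n^{-1/2}$ for two labels and $n^{-1/4}$ for three. Adding further labels, or a continuum of them, does not change the order again.

## 6 Limitations

The certificates need valid bounds on the auxiliary errors, and we have not computed the universal constant in the sampling term. Optimality is proved for finite classes in the range (5). The VC bound carries a logarithm that we do not show to be necessary.

The lower bounds are worst-case statements. Smoothness assumptions can permit second-order error for continuous outcomes, as they do for means [5, 9]. Parts (b) and (c) of Theorem 1, and the treatment of unbounded losses, are population results only. We do not address the label-acquisition problem of [1].

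## 7 Conclusion

Sharp tail-risk identification under selective labels extends to arbitrary outcomes and to several predictors evaluated under one law. The sampling cost of certifying the marginal bounds is governed by $n\pi_0\beta/\Gamma$. In the minimax radius, the outcome space matters only through whether it has two labels or more.

## Guide to the appendices

Appendices A, B and C prove Theorems 1, 2 and 3, respectively. Auxiliary notation is local to each appendix.

## A Population Identification

### A.1 Conditional envelopes

Let $\mathcal H$ be the set of densities satisfying (1), and write $\mathbb E^h$ and $\rho_h$ for expectation and risk under the corresponding law. Normalization gives $c\le1\le\Gamma c$, so $h\in[1/\Gamma,\Gamma]$. The following lemma is known [3, 4, 5], and we include its short proof.

**Lemma A.1.** *For $Z\in L^1(\mu)$ and $h\in\mathcal H$, we have $\theta^L[Z]\le\mathbb E_x[hZ]\le\theta^U[Z]$, and each bound is attained. Hence $\mathcal M^L(Z)=\min_h\mathbb E^hZ$ and $\mathcal M^U(Z)=\max_h\mathbb E^hZ$.*

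*Proof.* For real $u$, (1) gives $\Gamma c\,\psi_{1/\Gamma}(u)\le hu\le c\,\psi_\Gamma(u)$. Substitute $u=Z-\theta^L[Z]$ on the left and $u=Z-\theta^U[Z]$ on the right, and apply $\mathbb E_x$. Equality holds for $h$ proportional to $1+(\lambda-1)\mathbf 1\{Z>\theta^\sigma[Z]\}$. This density is measurable because $\theta^\sigma[Z](x)>t$ exactly when $\mathbb E_x\psi_\lambda(Z-t)>0$. ∎

The argument works at each $x$ and for any kernel. It shows that $\theta^\sigma$ is monotone, commutes with adding constants, and satisfies

$$
|\theta^\sigma[Z]-\theta^\sigma[Z']|\le\Gamma\,\mathbb E_x|Z-Z'|. \tag{A.1}
$$

### A.2 Proof of Theorem 1

The pairs $(h,c)$ satisfying (1) form a closed, bounded, convex subset of $L^2(\mu)\times L^2(P_X)$. Therefore $\mathcal H$ is convex and weakly compact. For $Z\in L^1(\mu)$, the affine map

$$
h\mapsto\mathbb E^hZ=\int\{\pi+(1-\pi)h\}Z\,d\mu
$$

is weakly continuous on $\mathcal H$, since truncating $Z$ approximates it uniformly.

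Under every compatible law, $(X,Y)$ has density at most $\Gamma$ with respect to $\mu$. For finitely many predictors, all minimizing thresholds thus lie in one compact interval, independent of $h$. Also, $\mathbb E^hV_{f,\eta}$ is Lipschitz in $\eta$, uniformly in $h$. It follows that $h\mapsto\rho_h(f)$ is continuous and concave. The sets in (a) and (b) are continuous images of $\mathcal H$, so they are compact intervals.

We use the minimax theorem [13]: maximum and minimum can be exchanged for a separately continuous concave–convex function on a product of compact convex sets. For any $Z\in L^1(\mu)$, it gives

$$
\max_h\{\rho_h(f)-\mathbb E^hZ\}=\min_{\eta}\mathcal M^U(V_{f,\eta}-Z). \tag{A.2}
$$

The minimum may be taken over $\mathbb R$, because every $\eta$ gives an upper bound on the left side.

*(a)* Take $Z=0$ in (A.2) for the upper endpoint. For the lower endpoint, exchange the minima over $h$ and $\eta$ and apply Lemma A.1.

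*(b)* Take $Z=V_{f',\xi}$ in (A.2) and maximize over $\xi$. The maximum is attained at a minimizing threshold of $f'$ under a law maximizing the difference. Exchanging the predictors gives the lower limit.

*(c)* Suppose $h$ attains $r$, and let $\eta_j$ be its minimizing thresholds. The displayed sum then has nonnegative $\mathbb E^h$-expectation, which proves necessity.

Conversely, suppose the condition holds for $\eta$. The minimax theorem in $(h,\xi)$ gives, for every $(a,b)$ in the unit simplex,

$$
\max_h\sum_j\big\{a_j(\rho_h(f_j)-r_j)-b_j(\mathbb E^hV_{f_j,\eta_j}-r_j)\big\}\ge0 .
$$

The sum is concave in $h$ and linear in $(a,b)$. A second application gives one $h$ that works for all $(a,b)$. For that $h$ and every $j$,

$$
r_j\le\rho_h(f_j)\le\mathbb E^hV_{f_j,\eta_j}\le r_j. \qquad∎
$$

## B Statistical Certificates

Until Section B.4, fix a fold, condition on its fits, and assume they satisfy (4). Fix an endpoint and suppress $\sigma$ and $f$. Write $P$ for expectation under the observed law, and set

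$$
z=\Gamma e,\qquad w=\frac{|\pi-\hat\pi|}{\hat\pi},\qquad A(\eta)=\mathbb E_x(L_f-\eta)_+,\qquad G=\mathbb E_x\Xi .
$$

Then $\|z\|_2\le\Gamma r_p$ and $\|w\|_2\le2r_\pi/\pi_0$.

Let $\theta(\eta)$ and $\hat\theta(\eta)$ be the true and fitted expectiles of $(L_f-\eta)_+$. By Section A.1, they are nonnegative, nonincreasing and 1-Lipschitz on $\mathbb R$. With $m(\eta)=\mathbb E[\pi A+(1-\pi)\theta]$, the endpoint is $\rho=\min_{\eta\in\mathbb R}\{\eta+m(\eta)/\beta\}$, and the minimum is attained in $[0,1]$.

### B.1 Nuisance bias as a threshold shift

Since $\mathbb E[W\mid X]=1-\pi+(\pi-\hat\pi)/\hat\pi$,

$$
\mathbb E[\phi\mid X]=\pi A+(1-\pi)(\hat\theta+G)+\frac{\pi-\hat\pi}{\hat\pi}\,G. \tag{B.1}
$$

**Lemma B.1 (Threshold shift).** *For correction (3), we have $|G|\le\max\{\lambda,1\}e$ and*

$$
\theta(\eta+\gamma e)\le\hat\theta(\eta)+G\le\theta(\eta-\gamma e).
$$

*Proof.* The correction is a $\max\{\lambda,1\}$-Lipschitz function of $L_f\in[0,1]$ and has mean zero under $\hat p_x$. This bounds $|G|$.

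Put $T=\hat\theta(\eta)+G$. For a sign $\varsigma\in\{-1,1\}$, let

$$
\eta'=\eta+\varsigma\gamma e,\qquad \hat c=\eta+\hat\theta(\eta),\qquad c'=\eta'+\theta(\eta').
$$

Because the expectiles are nonnegative, the definition of $\psi_\lambda$ gives

$$
T=A(\eta)+(\lambda-1)A(\hat c),\qquad\theta(\eta')=A(\eta')+(\lambda-1)A(c'). \tag{B.2}
$$

Define the averaged tail probabilities

$$
u_1=\int_0^1p_x\{L_f>(1-v)\eta+v\eta'\}\,dv,\qquad u_2=\int_0^1p_x\{L_f>(1-v)\hat c+vc'\}\,dv .
$$

Then $A(\eta)-A(\eta')=u_1(\eta'-\eta)$ and $A(\hat c)-A(c')=u_2(c'-\hat c)$. Since $\hat c\ge\eta$ and $c'\ge\eta'$, we have $0\le u_2\le u_1\le1$.

Let $H=T-\theta(\eta')$. By (B.2) and the definitions,

$$
H=\varsigma\gamma e\,u_1+(\lambda-1)u_2(c'-\hat c),\qquad c'-\hat c=\varsigma\gamma e+G-H .
$$

Eliminating $c'-\hat c$ gives

$$
\begin{aligned}
\{1+(\lambda-1)u_2\}\,\varsigma H&=\gamma e\{u_1+(\lambda-1)u_2\}+\varsigma(\lambda-1)u_2G\\
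&\ge u_2\{\lambda\gamma e-|\lambda-1||G|\}\ge0 .
\end{aligned}
$$

The last step uses $|\lambda-1|\max\{\lambda,1\}=\lambda\gamma$, which holds for both values of $\lambda$. The factor on the left is positive, so $\varsigma H\ge0$ for both signs. ∎

Set $R=\hat\theta+G$ for correction (3) and $R=\theta$ for correction (2). Define $\tilde m(\eta)=\mathbb E[\pi A+(1-\pi)R]$. With $b_0=2\Gamma r_pr_\pi/(\pi_0\beta)$, let

$$
(s,b)=(b_p/2,\ b_0)\ \text{ for (3)},\qquad (s,b)=(0,\ b_p+b_0)\ \text{ for (2)}.
$$

**Lemma B.2 (Bias).** *For every $f$ and $\eta\in[0,1]$, we have $R\ge0$, $|R-\hat\theta|\le z$, and*

$$
|P\phi-\tilde m(\eta)|\le\beta b,\qquad m(\eta+s)-\beta s\le\tilde m(\eta)\le m(\eta-s)+\beta s .
$$

*Proof.* For (3), Lemma B.1 gives $R\ge0$ and $|R-\hat\theta|=|G|\le z$. By (B.1) and Cauchy–Schwarz, $|P\phi-\tilde m|\le\mathbb E[wz]\le\beta b_0$. Since $\theta$ is nonincreasing and 1-Lipschitz, Lemma B.1 also gives

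$$
\theta(\eta+s)-(\gamma e-s)_+\le R\le\theta(\eta-s)+(\gamma e-s)_+ .
$$

If $s>0$, then $\mathbb E(\gamma e-s)_+\le\gamma^2r_p^2/(4s)=\beta s$. If $s=0$, then $\gamma e=0$ almost surely. Integrating, and using that $A$ is nonincreasing, proves the claim.

For (2), we follow [1, Lemma B.2]. Here $\theta=\min_yZ(x,y)+q(t)\kappa$, and likewise for $\hat\theta$. Also $G=q'(\hat t)\kappa(t-\hat t)$. On $[0,1]$ we have $0\le q'\le\Gamma$ and $|q''|\le2\Gamma\gamma$. Hence $|\theta-\hat\theta|\le z$, $|G|\le z$, and $|\hat\theta+G-\theta|\le\Gamma\gamma e^2$. Apply (B.1) and note that $\tilde m=m$. ∎

### B.2 Second moments

The score is a signed sum of at most five nonnegative *components*. These are $SZ$, $(1-S)\hat\theta$, and terms $WJ$, where

- for (3), $J$ is $Z$, $\hat\theta$, or $|\lambda-1|(L_f-\eta-\hat\theta)_+$;
- for (2), $J$ is the positive or negative part of $\Xi$.

Each $J$ is at most $\Gamma$. Each component is continuous and nonincreasing in $\eta\in[0,1]$, because $\eta+\hat\theta(\eta)$ is nondecreasing and $\kappa$ is nonincreasing.

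**Lemma B.3.** *Let $B=C_0\Gamma\zeta^2/\pi_0$, with $C_0$ a sufficiently large universal constant. Every component $g$ satisfies*

$$
0\le g\le\Gamma(1+W)\le B,\qquad Pg^2\le B\{\tilde m(\eta)+\beta\}.
$$

*Proof.* The first claim follows from $W\le2/\pi_0$. Put $\chi=\min\{z,z^2\}$. We first show

$$
\hat\theta^2\le2(R+\chi),\qquad\mathbb E_xJ^2\le4\Gamma(R+\chi). \tag{B.3}
$$

The first inequality follows from $\hat\theta\le\min\{R,1\}+\min\{z,1\}$. It also handles $J=\hat\theta$.

For the other terms of (3), use (B.2). If $\lambda=\Gamma$, then $R=A(\eta)+\gamma A(\hat c)$, so their second moments are at most $R$ and $\gamma R$. If $\lambda=1/\Gamma$, both terms are at most $Z$, and $\mathbb E_xZ^2\le A(\eta)\le\Gamma R$.

For (2), we use

$$
q'(t)t(1-t)=q(t)\{1-q(t)\},\qquad q'(\hat t)\le(1+\gamma e)^2q'(t).
$$

If $z\le1$, these give

$$
\mathbb E_x\Xi^2=q'(\hat t)^2\kappa^2\{t(1-t)+e^2\}\le4\Gamma q(t)\kappa+z^2\le4\Gamma(R+\chi).
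$$

If $z>1$, then $\mathbb E_x(I-\hat t)^2\le\hat t(1-\hat t)+e$ gives $\mathbb E_x\Xi^2\le\Gamma+\Gamma z\le2\Gamma\chi$. This proves (B.3).

Next let $v=1-\pi+w$. Since $\mathbb E[W\mid X]\le v$ and $1-\hat\pi\le\min\{1,v\}$,

$$
\mathbb E[W^2\mid X]\le\frac2{\pi_0}\min\{v,v^2\}. \tag{B.4}
$$

If $z\le1$, then $R\le2$ and $v^2\le2(1-\pi)+2w^2$. Hence $v^2(R+\chi)\le2(1-\pi)R+2z^2+6w^2$. If $z>1$, then $R\le2z$, and $v(R+\chi)\le3z(1+w)\le5z^2+2w^2$. Combining these bounds with (B.3) and (B.4) gives

$$
P(WJ)^2\le\frac{48\Gamma}{\pi_0}\big(\tilde m+\|z\|_2^2+\|w\|_2^2\big).
$$

Finally, $P(SZ)^2\le\tilde m$ and $P\{(1-S)\hat\theta\}^2\le2\tilde m+2\|z\|_2^2$. The lemma follows from $\|z\|_2^2+\|w\|_2^2\le4\zeta^2\beta$. ∎

### B.3 Uniform relative deviations

We use the following consequence of [14, Corollary 5.1] and Bousquet's inequality [15]. Let a pointwise measurable class have envelope $F\le B$ and second moments at most $\tau^2$. Suppose its $L^2(Q)$ covering numbers at radius $u\|F\|_{Q,2}$ are at most $(A_0/u)^{d_0}$ for all finitely supported $Q$ and $u\in(0,1]$, where $A_0\ge\mathrm e$ and $d_0\ge1$. Then, with probability at least $1-\mathrm e^{-x}$, the empirical measure $P_N$ of $N$ observations satisfies

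$$
\sup_g|(P_N-P)g|\le C\Big(\tau\sqrt{\frac\Lambda N}+\frac{B\Lambda}N\Big),\qquad
\Lambda=x+d_0\log\Big(A_0\max\Big\{1,\frac{\|F\|_{P,2}}\tau\Big\}\Big). \tag{B.5}
$$

**Lemma B.4.** *Let $a=\sqrt{BD/(n_{\min}\beta)}\le1$, and let $P_N$ be the empirical measure of the fold. With probability at least $1-\delta/K$, for both endpoints, all $f$, and all $\eta\in[0,1]$,*

$$
|(P_N-P)\phi|\le C_1a\{\tilde m(\eta)+\beta\},
$$

*where $C_1\ge1$ is universal.*

*Proof.* We use a standard peeling argument. Fix one of the at most ten component families $\{g_{f,\eta}\}$. For $j\ge0$, let $\mathcal G_j$ contain its members with $Pg^2\le\tau_j^2:=2^jB\beta$. We claim that, outside an event of probability $2^{-j}\delta/(20K)$, the deviation bound in (B.5) holds on $\mathcal G_j$ with $\tau=\tau_j$ and $\Lambda\le C(D+j)$.

*Finite classes.* Fix $f$. By monotonicity and continuity, its members of $\mathcal G_j$ are those with $\eta$ at least some $\eta_j$. They have envelope $F=g_{f,\eta_j}$, with $\|F\|_{P,2}\le\tau_j$. For $\eta\le\eta'$,

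$$
\|g_{f,\eta}-g_{f,\eta'}\|_{Q,2}^2\le\|g_{f,\eta}\|_{Q,2}^2-\|g_{f,\eta'}\|_{Q,2}^2 .
$$

Dividing the range of the squared norm into equal intervals gives covering numbers at most $1+u^{-2}\le(\mathrm e/u)^2$. Apply (B.5) and a union bound over $f$.

*VC classes.* By separability and dominated convergence, it suffices to prove the lemma for countably many $(f,\eta)$. Take $F=\Gamma(1+W)$. By (B.4), $\|F\|_{P,2}^2\le C\Gamma B$, so $\|F\|_{P,2}/\tau_j\le C\sqrt{\Gamma/\beta}$.

Components $g,g'$ built from excess losses $Z,Z'$ satisfy

$$
|g-g'|\le C\Gamma F\Big\{S|Z-Z'|(X,Y)+\int|Z-Z'|(X,y)\,\nu_X(dy)\Big\}.
$$

For (3), take $\nu_x=\hat p_x$ and use (A.1). For (2), take $\nu_x$ uniform on $\{0,1\}$ and use also that $\Xi$ is a $\Gamma$-Lipschitz function of $Z(x,1)-Z(x,0)$.

Reweight $Q$ by $F^2$ and apply Jensen's inequality. This gives a probability measure $Q'$ on $\mathcal X\times\mathcal Y$, not depending on $Z,Z'$, with

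$$
\|g-g'\|_{Q,2}\le C\Gamma\|F\|_{Q,2}\|Z-Z'\|_{Q',2}.
$$

The VC covering bound [16, Theorem 2.6.7], with a grid in $\eta$, covers the excess losses at radius $u$ by $(C/u)^{Cd}$ balls. Thus (B.5) applies with $A_0=C\Gamma$ and $d_0=Cd$. This proves the claim.

Since $D+j\le2^jD$, the deviation on $\mathcal G_j$ is at most $C(a+a^2)2^j\beta$. The failure probabilities sum to at most $\delta/K$. For a given $g$, the least $j$ with $g\in\mathcal G_j$ satisfies

$$
2^j\beta\le\beta+2Pg^2/B\le3(\tilde m+\beta)
$$

by Lemma B.3. Summing over the components finishes the proof. ∎

### B.4 Proof of Theorem 2

Put $\varepsilon=C_1a$. We bound the error by $3\varepsilon+2s+b$, which has the stated form. If $\varepsilon>1$, this follows from clipping, so assume $\varepsilon\le1$.

Apply Lemma B.4 to each fold, conditioning only on that fold's fits. By a union bound, (4) and all the deviation bounds hold together with probability at least $1-\delta-\delta_\nu$. Let $\hat m(\eta)$ be the sample average of the scores. Lemma B.2, averaged over folds, gives

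$$
(1-\varepsilon)\Big\{\frac{m(\eta+s)}\beta-s\Big\}-\varepsilon-b\ \le\ \frac{\hat m(\eta)}\beta\ \le\ (1+\varepsilon)\Big\{\frac{m(\eta-s)}\beta+s\Big\}+\varepsilon+b .
$$

For the lower bound, use $m(\eta+s)/\beta\ge\rho-\eta-s$. For every $\eta\in[0,1]$,

$$
\eta+\hat m(\eta)/\beta\ge\eta+(1-\varepsilon)(\rho-\eta-2s)-\varepsilon-b\ge\rho-2s-2\varepsilon-b .
$$

For the upper bound, let $\eta^*\in[0,1]$ be a population minimizer. If $\eta^*+s\le1$, evaluation at $\eta^*+s$ gives

$$
\hat\rho\le\eta^*+s+(1+\varepsilon)(\rho-\eta^*+s)+\varepsilon+b\le\rho+2s+3\varepsilon+b .
$$

Otherwise $\hat\rho\le1<\eta^*+s\le\rho+s$. Clipping preserves these error bounds because $\rho\in[0,1]$. ∎

## C Lower Bounds

The upper bound in Theorem 3 follows from Theorem 2 with $K=1$, $\delta_\nu=0$ and $\zeta\le3$. Since $r_n^\star$ covers all designs, it suffices to force each term with its own design. Unused labels receive probability zero.

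We use only the upper endpoint, so $q(t)=\Gamma t/(1+\gamma t)$. On $[0,1/\Gamma]$,

$$
q'\ge\Gamma/4,\qquad q''\le-\Gamma\gamma/4. \tag{C.1}
$$

In each construction, $P(L_f>0)\le\beta$ under every compatible law. Zero is then an optimal threshold, and $\rho^U(f)=\mathcal M^U(L_f)/\beta$.

### C.1 The sampling term

Let $k=\max\{1,\lfloor\log_2M\rfloor\}$, and let $X$ be uniform on $\{1,\dots,k\}$. The predictors are the $2^k-1\le M$ nonzero binary functions of $X$. Take binary $Y$, $L_f=f(X)Y$ and $\pi=\hat\pi=\pi_0$. Set

$$
\hat p_x(1)=t_0=\frac\beta{2\Gamma},\qquad\epsilon=\frac16\min\Big\{1,\sqrt{\frac{\Gamma D}{n\pi_0\beta}}\Big\}.
$$

For $\omega\in\{-1,1\}^k\cup\{0\}$, let $P_\omega$ be the law of the sample when $p_j(1)=t_0(1+\epsilon\omega_j)$. By (5), $\epsilon t_0\le r_p$, so these laws belong to the model.

Put $H(t)=\pi_0t+(1-\pi_0)q(t)$. On $[0,2t_0]$ we have $H\le\beta$ and $H'\ge\Gamma/8$. Moreover,

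$$
\rho^U_\omega(f)=\frac1{k\beta}\sum_jf(j)\,H\big(t_0(1+\epsilon\omega_j)\big).
$$

If two sign vectors differ in at least $k/4$ coordinates, at least $k/8$ of the differences have the same direction. The indicator of those coordinates separates the endpoints by at least $\epsilon/64$. By Hoeffding's inequality, a Hamming ball of radius $k/4$ occupies at most a fraction $\mathrm e^{-k/8}$ of the cube. Greedy selection therefore gives at least $\mathrm e^{k/8}$ pairwise separated vectors. Also, $f\equiv1$ separates $\omega=0$ from $\omega=(1,\dots,1)$ by at least $\epsilon/16$.

Suppose an estimator attains a radius $r<\epsilon/128$. Let $E_\omega$ be the event that it is within $r$ of all upper endpoints under $P_\omega$. These events are disjoint over the packing, so one has $P_0$-probability at most $\mathrm e^{-k/8}$. The event $E_{(1,\dots,1)}$ is disjoint from $E_0$, so it has $P_0$-probability at most $\delta$. Hence some $\omega$ satisfies

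$$
P_0(E_\omega)\le\mathrm e^{-\Lambda},\qquad\Lambda=\max\{k/8,\log(1/\delta)\}.
$$

Note that $\Lambda\ge\log4$ and $D\le14\Lambda$.

The second moment of $dP_\omega/dP_0$ under $P_0$ is

$$
\Big(1+\frac{\pi_0t_0\epsilon^2}{1-t_0}\Big)^n\le\exp(n\pi_0\beta\epsilon^2/\Gamma)\le\mathrm e^{D/36}.
$$

Cauchy–Schwarz now gives

$$
\tfrac9{16}\le P_\omega(E_\omega)^2\le\mathrm e^{D/36-\Lambda}\le\mathrm e^{-\Lambda/2}\le\tfrac12,
$$

a contradiction. Thus $r_n^\star\ge\epsilon/128$.

### C.2 Indistinguishable mixtures

The remaining bounds use paired perturbations, a standard device in functional estimation [11, 12]. There is one predictor, and $X$ is uniform on $[0,1]$. Outside $[0,\beta]$, the loss is zero and the fits are exact.

Let $Q_0,Q_+,Q_-$ be laws for the part of a record other than $X$, with $Q_0=(Q_++Q_-)/2$. The *null* uses $Q_0$ throughout $[0,\beta]$. An *alternative* uses each of $Q_+$ and $Q_-$ on half of that interval. All alternatives have the same upper endpoint.

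**Lemma C.1.** *If the null and the alternatives belong to the model, then $r_n^\star$ is at least half the difference between their upper endpoints.*

*Proof.* Divide $[0,\beta]$ into $N$ pairs of equal cells. In each pair, assign $Q_+$ and $Q_-$ to the two cells by an independent fair coin. Given covariates with no two in the same pair, the sample has the same law under this mixture as under the null. The total variation distance is therefore at most $n^2/N$.

A smaller radius would give a test with both error probabilities at most $\frac14$. This is impossible once $N>2n^2$. ∎

Below, put $u=r_p/(4\sqrt\beta)\le1/(4\Gamma)$ and $v=r_\pi/(4\pi_0\sqrt\beta)\le\frac14$.

### C.3 The product and quadratic terms

Take binary $Y$ and loss $Y$ on $[0,\beta]$. The null agrees with the fits $\hat\pi=4\pi_0/3$ and $\hat p_x(1)=t_0=1/(2\Gamma)$. Define $Q_\pm$ by

$$
\pi_\pm=\hat\pi(1\pm v),\qquad t_\pm=t_0+x_\pm,\qquad x_\pm=\pm\frac u{1\pm v}.
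$$

The two values of $\pi_\pm$ average to $\hat\pi$, and those of $\pi_\pm x_\pm$ average to zero. Hence $Q_0=(Q_++Q_-)/2$. We also have $\pi_\pm\in[\pi_0,\frac56]$, $|x_\pm|\in[\frac45u,\frac43u]$ and $t_\pm\in[0,1/\Gamma]$. The nuisance errors are at most $r_p/3$ and $r_\pi/3$, so the alternatives belong to the model.

The upper endpoint of an alternative is the average of $\pi_\pm t_\pm+(1-\pi_\pm)q(t_\pm)$. By (C.1),

$$
q(t_\pm)\le q(t_0)+q'(t_0)x_\pm-\Gamma\gamma x_\pm^2/8 .
$$

The average of $(1-\pi_\pm)x_\pm$ is $-uv/(1-v^2)$. The null endpoint therefore exceeds the alternative endpoint by at least

$$
\frac{\Gamma uv}4+\frac{\Gamma\gamma u^2}{75}=\frac{\Gamma r_pr_\pi}{64\pi_0\beta}+\frac{\Gamma\gamma r_p^2}{1200\beta}.
$$

Lemma C.1 gives the product term for every outcome space, and $b_p$ for binary outcomes.

### C.4 The first-order term for three labels

Take $\pi=\hat\pi=\frac12$. On $[0,\beta]$, give losses $0,\frac12,1$ the probabilities $\frac14,\frac34-t,t$. The null and the fit use $t_0=1/(4\Gamma)$, and $Q_\pm$ use $t_\pm=t_0\pm u$. Then $Q_0=(Q_++Q_-)/2$, and the outcome-model error is $r_p/4$.

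At $\theta=\frac12$, the function $\theta\mapsto\mathbb E_x\psi_\Gamma(L_f-\theta)$ equals $\Gamma(t-t_0)/2$. Its slope is $-(1+\gamma t)$ on $(\frac12,1)$ and $-(1+\frac34\gamma)$ on $(0,\frac12)$. The null expectile is thus $\frac12$, and the perturbed expectiles are

$$
\theta_\pm=\frac12\pm\frac{\Gamma u}{2\nu_\pm},\qquad\nu_+=1+\gamma t_+,\quad\nu_-=1+\tfrac34\gamma .
$$

Since $t_+\le1/(2\Gamma)$, we have $\nu_+\le\frac32$ and $\nu_--\nu_+\ge\gamma/4$. Also $\nu_-\le\Gamma$. The average observed loss is unchanged, so the upper endpoint increases by

$$
\frac{\Gamma u}8\Big(\frac1{\nu_+}-\frac1{\nu_-}\Big)\ge\frac{\gamma u}{48}=\frac{\gamma r_p}{192\sqrt\beta}.
$$

Lemma C.1 gives $b_p$ for $|\mathcal Y|\ge3$. Together with Sections C.1 and C.3, this proves Theorem 3. ∎
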